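# A Self-Tuning Subsampling Method with Optimal Second-Order Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that accept a step only when the objective decreases need no Lipschitz constants, but their subsampled versions have paid for this in samples. The second-order line search of Bergou, Diouane, Kunc, Kungurtsev and Royer is analyzed with order $\epsilon^{-9/2}$ component evaluations, whereas tuned methods need order $\epsilon^{-3}$.

We describe a method built on a subsampled decrease test whose leading cost is optimal up to logarithms. It is given no Lipschitz constant, variance or optimality gap. It uses only crude bounds on the sampling errors, and these enter lower-order terms. With high probability, accepted steps never increase the true objective, and the method stops at a certified second-order stationary point. In each range of objective values, it pays only for the smoothness and noise present near that range.

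When the constants are global and the gradient variance is at most $\sigma^2+\rho\|\nabla f\|^2$, the leading cost is $\Delta\sqrt M\,\epsilon^{-3/2}\rho^{1/4}(\rho+\sigma^2/\epsilon^2)^{3/4}$, where $\Delta$ is the initial gap and $M$ is the Lipschitz constant of the Hessian. We prove a lower bound that matches this in all five parameters, even for algorithms that know them.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where the $f_i$ are twice continuously differentiable, possibly nonconvex, and too numerous to be evaluated together. A *subsample* $\mathcal S$ is a list of independent uniform indices. We write $g(x;\mathcal S)$ and $H(x;\mathcal S)$ for the averages of $\nabla f_i(x)$ and $\nabla^2f_i(x)$ over $\mathcal S$. One *evaluation* returns the value, gradient and Hessian of one component at one point. The goal is an *$(\epsilon,\gamma)$-stationary* point, that is, a point with $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

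Methods that test for decrease adapt their steps to the problem. Stochastic versions are analyzed in [4, 11, 15], with sample sizes or tolerances set from known noise levels, and in [22] under interpolation. Bergou et al. [5] obtained second-order guarantees by applying the line search of Royer and Wright [19] to a subsampled model. Their analysis takes order $\epsilon^{-3/2}$ iterations and asks for at least order $\epsilon^{-3}$ samples in each, although their experiments succeed with small batches. They leave open both sharper sampling requirements and guarantees for adaptive sample sizes.

Methods tuned with the problem constants do better. For $\gamma$ of order $\epsilon^{1/2}$, stochastic cubic regularization needs $\tilde O(\epsilon^{-7/2})$ evaluations [20]. Variance reduction lowers this to $\tilde O(\epsilon^{-3})$, which is optimal at a fixed noise level [1, 8, 9]. Under strong growth, where the noise vanishes with the gradient, Roy et al. [18] obtain $\tilde O(\epsilon^{-2})$ with a first-order method and $O(\epsilon^{-5/2})$ with a second-order one. A grid search can replace knowledge of the constants, as shown for stochastic gradient descent in [3], but it selects one tuning for the whole run.

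In this paper, we show that adaptivity and optimal sampling are compatible. We work with the standard variance bound $\sigma^2+\rho\|\nabla f\|^2$ of [6], and identify the complexity of the problem as

$$\mathcal Q(\epsilon):=\frac{\Delta\sqrt M}{\epsilon^{3/2}}\;\rho^{1/4}\Big(\rho+\frac{\sigma^2}{\epsilon^2}\Big)^{3/4}.\tag{2}$$

Our method attains (2), up to logarithms and lower-order terms, without knowing $\Delta$, $M$, $\rho$ or $\sigma$. More generally, for every partition of the objective values into intervals, its cost is bounded by a sum of such terms computed with the constants of each interval.

Two facts drive the analysis. First, for smooth components, gradient noise controls Hessian noise. Second, Newton and negative curvature steps can be recovered from subsampled Hessians that are far too inaccurate to serve as models.

Section 2 describes the method, and Section 3 establishes its decrease guarantee. Section 4 contains the complexity bounds and compares them with earlier ones. Section 5 concludes.

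Norms are Euclidean or spectral, and $\iota$ is the imaginary unit. For a random vector $Z$, we write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. The symbol $C_0$ denotes a sufficiently large absolute integer constant. The notation $\tilde O$ hides powers of logarithms of the problem parameters, the dimension and the inverse failure probability.

## 2 Subsampling method with a sampled decrease test

The method produces trial points under guessed constants and tests them on a new subsample. A guess, or *setting*, is a tuple $a=(\epsilon_a,M_a,\rho_a,\tau_a,\Lambda_a)$ of integer powers of four, the last three being at least one. Let $|a|$ be one plus the sum of the absolute values of the five exponents, so that $\sum_a|a|^{-6}<\infty$. We define

$$r_a=(\epsilon_a/M_a)^{1/2},\qquad \theta_a=\epsilon_ar_a,\qquad \gamma_a=(M_a\epsilon_a)^{1/2},\qquad \sigma_a=\rho_a^{1/2}\tau_a^2\epsilon_a .$$

For vectors $z^1,\dots,z^m$, consider around each one the smallest closed ball containing more than half of them. We let $\operatorname{med}_l z^l$ be a vector whose ball has the least radius.

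> **Algorithm 1: $\mathrm{Trial}(x,a,K,m)$.**
>
> **Initialization.** Replace each $f_i$ by $f_i(r_a\,\cdot)/\theta_a$ and drop the subscript $a$. Set $y_0=x/r$, $\mu_0=\Lambda$, $J=\lceil\log_2(\Lambda+K)\rceil$, $B_g=C_0\rho\tau^3$ and $B_H=C_0\rho\tau^2J^2$. Group the iterations into consecutive blocks of length $\tau$, and call iteration $k$ *low* if $\mu_k\le\tau^2$.
>
> **For** $k=0,1,\dots$
>
> 1. If $\mu_k=1$ or $k=K$, return $ry_k$.
> 2. **Gradient.** For $l=1,\dots,m$, use a new subsample to compute
>    - $z_k^l=g(y_k;\mathcal S)$ with $|\mathcal S|=B_g$, if $k$ is not low;
>    - $z_k^l=g(y_k;\mathcal S)$ with $|\mathcal S|=\tau B_g$, if $k$ is the first low iteration of its block;
>    - $z_k^l=z_{k'}^l+g(y_k;\mathcal S)-g(y_{k'};\mathcal S)$ with $|\mathcal S|=B_g$ otherwise, where $k'$ is the previous low iteration.
>
>    Set $\hat p=\mu_k^{-1/2}\operatorname{med}_lz_k^l$.
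> 3. **Curvature.** In this step and the next, each matrix $\hat A$ equals $H(y_k;\mathcal S)/\mu_k$ for a new subsample of size $B_H$. Let $P$ be the average of $C_0m$ matrices $\hat A(I+\hat A^2)^{-1}$. If $\lambda_{\min}(P)<-1/6$, let $u$ be a corresponding unit eigenvector (*curvature case*). Otherwise let $u=\hat p$ (*Newton case*).
> 4. **Linear solve.** Set $w_{-1}=0$, and for $j=0,\dots,J$ set
> $$w_j=\operatorname{med}_{l\le m}\,(\hat A_{j,l}+\iota2^jI)^{-1}\big(u+\iota(2^j-1)w_{j-1}\big).$$
> 5. **Step.** In the curvature case, let $s=\pm\frac12(\operatorname{Re}w_J+\operatorname{Im}w_J)$ with $\hat p^\top s\le0$. In the Newton case, let $s=\operatorname{Im}w_J-\operatorname{Re}w_J$. Set $y_{k+1}=y_k+\mu_k^{-1/2}s$.
> 6. In the Newton case with $\|s\|\le1/4$, set $\mu_{k+1}=\mu_k/4$. Otherwise set $\mu_{k+1}=4\mu_k$.

All the shifted matrices are invertible. On every problem, the number of evaluations in a trial is

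$$O\big(m\rho\tau^3(K+\tau)+m\rho\tau^2KJ^3\big).\tag{3}$$

The tests use a confidence radius computed from the data. Given vectors $Z_1,\dots,Z_{2mb}$ with average $\bar Z$, and given $U\ge0$, let

$$\hat s^2=\frac1{mb}\sum_{l=1}^{mb}\|Z_{2l}-Z_{2l-1}\|^2,\qquad \operatorname{rad}(Z,U)=\frac{\hat s}{\sqrt b}+\frac{3U}{b}.$$

With the bounds $U_g,U_H$ of Assumption 3.2 below, define

$$b_a=C_0\Big\lceil\rho_a\tau_a^4+\frac{U_g}{\epsilon_a}+\frac{U_H^2}{\gamma^2}\Big\rceil,\qquad K_a=\Big\lceil\frac{b_a}{\rho_a\tau_a^3}+2\log_2\Lambda_a\Big\rceil,\qquad W_a=\rho_a\tau_a^3K_a\lceil\log_2(\Lambda_a+K_a)\rceil^3 .$$

> **Algorithm 2: Self-tuning subsampling method.**
>
> **Initialization.** Choose $x_0$, tolerances $\epsilon,\gamma>0$ and $\beta\in(0,1)$. Set $x=x_0$.
>
> **For** $t=1,2,\dots$, set $m=m_t:=\lceil\ln(C_0nt^3/\beta)\rceil$. For each of the finitely many settings $a$ such that $|a|^6W_a$ divides $t$:
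>
> 1. Compute $y=\mathrm{Trial}(x,a,K_a,m)$. Set $b=b_a$ and draw a new subsample $\mathcal S$ of size $2mb$.
> 2. **Stopping test.** Return $y$ if
> $$\|g(y;\mathcal S)\|+\operatorname{rad}\big((\nabla f_i(y))_{i\in\mathcal S},U_g\big)\le2\epsilon\quad\text{and}\quad\lambda_{\min}(H(y;\mathcal S))-3U_H/\sqrt b\ge-2\gamma .$$
> 3. **Decrease test.** Let $Z=(f_i(y)-f_i(x))_{i\in\mathcal S}$. If $\bar Z+\operatorname{rad}(Z,U_g\|y-x\|)\le0$, replace $x$ by $y$.

We make three remarks on this design.

First, as in [5], the decrease test evaluates one subsample at both points. Unlike a line search, it tests the end of a path of many steps, so its cost is shared among them. Wu et al. [23] verify whole epochs in this way using exact function values. Sharing time among guesses goes back to [12], and letting the guesses share progress is in the spirit of [17].

Second, a small subsampled Hessian cannot be used as a model, even in a very favorable case. For $(t,z)\in\mathbb R\times\mathbb R^d$, consider the $2d$ components

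$$\tfrac12t^2+\tfrac12d^{-1/2}\|z\|^2\pm tz_j,\qquad j=1,\dots,d.$$

Their average is strongly convex, and the gradient variance equals $\|\nabla f\|^2$. If $d\gg B^2$, a subsample of size $B$ typically has distinct values of $j$. Its Hessian then has an off-diagonal block of norm $B^{-1/2}$, and hence an eigenvalue below $-1/(4B)$. Such a model is nowhere $(\epsilon,\epsilon^{1/2})$-stationary unless $B\ge\epsilon^{-1/2}/4$. Imaginary shifts make these spurious eigenvalues harmless.

Third, several ingredients are classical. The median is taken from robust estimation [10], and the recursion in Step 2 of Algorithm 1 from [9]. Averaging a bounded matrix function is related to [14]. Step 4 is a complex variant of iterated Tikhonov regularization.

## 3 Decrease guarantees with subsampling

### 3.1 Preliminary assumptions and definitions

Let $\xi_i=\nabla f_i-\nabla f$ and $\Xi_i=\nabla^2f_i-\nabla^2f$. Expectations involving $i$ refer to a uniform index.

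**Assumption 3.1.** We have $f\ge f_{\rm low}$. We write $\Delta=f(x_0)-f_{\rm low}$.

**Assumption 3.2.** Numbers $U_g,U_H$ are known such that $\|\xi_i(x)\|\le U_g$ and $\|\Xi_i(x)\|\le U_H$ for all $i$ and $x$.

Assumption 3.2 is used only for the two tests of Algorithm 2. The leading cost depends on the following constants, which the method does not know.

**Definition 3.1.** Let $M>0$, $\rho\ge1$ and $\sigma\ge0$. Problem (1) is *$(M,\rho,\sigma)$-regular* on a convex set if, for all $x,y$ in that set and all unit vectors $v$,

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad \|(\Xi_i(x)-\Xi_i(y))v\|_2\le\sqrt\rho\,M\|x-y\|,$$

$$\mathbb E\|\xi_i(x)\|^2\le\sigma^2+\rho\|\nabla f(x)\|^2 .$$

A point is *$a$-regular* if the problem is $(M_a,\rho_a,\sigma_a)$-regular on the ball of radius $3\tau_ar_a$ around it.

The first two conditions hold whenever every $\nabla^2f_i$ is $M$-Lipschitz, as is assumed in [5].

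We use two concentration inequalities for the average $\bar X$ of $B$ independent copies of $X$, where $\|X-\mathbb EX\|\le U$. For vectors, Bernstein's inequality [16] gives

$$\|\bar X-\mathbb EX\|\le\|X-\mathbb EX\|_2\sqrt{2m/B}+\frac{2Um}{3B}\quad\text{with probability at least }1-2e^{-m}.\tag{4}$$

For symmetric $n\times n$ matrices and $m\ge\ln(2n)$, Hoeffding's inequality [21, Theorem 1.3] gives

$$\|\bar X-\mathbb EX\|\le4U\sqrt{m/B}\quad\text{with probability at least }1-e^{-m}.\tag{5}$$

We also need a median bound that allows dependent inputs.

**Lemma 3.1.** Let $z,z^1,\dots,z^m$ be random vectors and let $\nu>0$ satisfy $\mathbb E\prod_l(1+\|z^l-z\|^2/\nu^2)\le e^m$. Then $\|\operatorname{med}_lz^l-z\|\le23\nu$ with probability at least $1-e^{-m}$. The hypothesis holds if $z$ is fixed and the $z^l$ are independent with $\|z^l-z\|_2\le\nu$.

**Proof.** By Markov's inequality, the product is below $e^{2m}$ with probability at least $1-e^{-m}$. More than half of the $z^l$ then lie within $e^2\nu$ of $z$. The ball selected by the median therefore has radius at most $2e^2\nu$ and contains one of these points. Its center is within $3e^2\nu\le23\nu$ of $z$. In the independent case, the expectation is at most $2^m$. ∎

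Until the end of the proof of Theorem 3.1, we use the rescaled variables of Algorithm 1. Thus $\epsilon_a=M_a=1$ and $\sigma_a=\sqrt\rho\,\tau^2$, and "regular" means $a$-regular. At a regular point $y$, for $\|d\|\le3\tau$, Taylor's formula and Minkowski's inequality give

$$\|\xi_i(y+d)-\xi_i(y)-\Xi_i(y)d\|_2\le\tfrac12\sqrt\rho\,\|d\|^2 .\tag{6}$$

The next lemma, an inequality of Landau–Kolmogorov type, explains why Definition 3.1 contains no Hessian variance.

**Lemma 3.2.** If $y$ is regular, then for all $v\in\mathbb R^n$,

$$\|\Xi_i(y)v\|_2\le\sqrt\rho\,\Big(\|\nabla^2f(y)v\|+\big(2\tau+\|\nabla f(y)\|/\tau\big)\|v\|\Big).$$

**Proof.** Let $\|v\|=1$. The variance condition and a Taylor expansion of $\nabla f$ give

$$\|\xi_i(y\pm\tau v)\|_2\le\sqrt\rho\,\big(\tau^2+\|\nabla f(y)\|+\tau\|\nabla^2f(y)v\|+\tau^2/2\big).$$

By (6), $2\tau\|\Xi_i(y)v\|_2\le\|\xi_i(y+\tau v)\|_2+\|\xi_i(y-\tau v)\|_2+\sqrt\rho\,\tau^2$. Combining the two bounds proves the claim. ∎

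At iteration $k$, write

$$p=\mu_k^{-1/2}\nabla f(y_k),\qquad A=\mu_k^{-1}\nabla^2f(y_k),\qquad G=A+\iota I .$$

Note that $G^{-1}=(A-\iota I)(I+A^2)^{-1}$, and that $\|Gw\|^2=\|Aw\|^2+\|w\|^2$ for $w\in\mathbb C^n$.

**Definition 3.2.** Let $\eta=10^{-4}$. Iteration $k$ is *accurate* if

$$\|\hat p-p\|\le\eta,\qquad\|P-A(I+A^2)^{-1}\|\le\eta,\qquad\|Gw_J-u\|\le\eta\|u\| .$$

### 3.2 A general decrease result

The parameter $\mu_k$ measures how far $y_k$ may be from stationarity, through the invariant

$$\|\nabla f(y_k)\|^2\le\mu_k,\qquad\nabla^2f(y_k)\succeq-\mu_kI .\tag{7}$$

**Lemma 3.3.** Suppose that $y_k$ is regular, that (7) holds, and that iteration $k$ is accurate. Then (7) holds at $k+1$, we have $\|s\|,\|As\|\le3/2$, and $|f(y_{k+1})-f(y_k)|\le3$. Moreover,

$$f(y_{k+1})-f(y_k)\le\begin{cases}-1/120&\text{if }\mu_{k+1}=4\mu_k,\\ 1/1000&\text{if }\mu_{k+1}=\mu_k/4 .\end{cases}$$

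**Proof.** Let $q(s)=p^\top s+\frac12s^\top As$. Since $\mu_k\ge4$, Taylor's formula gives

$$\begin{aligned}|f(y_{k+1})-f(y_k)-q(s)|&\le\|s\|^3/48,\\ \mu_k^{-1/2}\|\nabla f(y_{k+1})\|&\le\|p+As\|+\|s\|^2/16,\\ \mu_k^{-1}\nabla^2f(y_{k+1})&\succeq A-(\|s\|/8)I .\end{aligned}\tag{8}$$

By (7), $\|p\|\le1$ and $A\succeq-I$. The matrices $(I\pm A)(I+A^2)^{-1}$ and their products with $A$ have norm at most $\sqrt2$.

*Case 1: curvature step.* Let $z=\operatorname{Re}w_J+\operatorname{Im}w_J$ and $z_*=(A-I)(I+A^2)^{-1}u$. Accuracy gives $\|z-z_*\|\le3\eta$ and $\|A(z-z_*)\|\le3\eta$, so $\|s\|,\|As\|\le3/4$. For real $\alpha$,

$$\frac{\alpha(\alpha-1)^2}{(1+\alpha^2)^2}=\frac{\alpha}{1+\alpha^2}-\frac{2\alpha^2}{(1+\alpha^2)^2}\le\frac{\alpha}{1+\alpha^2}.$$

Hence $z_*^\top Az_*\le u^\top Pu+\eta$, and $z^\top Az\le-1/6+10\eta\le-1/7$. The choice of sign gives $p^\top s\le\eta$. By (8),

$$f(y_{k+1})-f(y_k)\le\eta-\frac1{56}+\frac{(3/4)^3}{48}\le-\frac1{120}.$$

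The right-hand sides of the last two lines of (8) are at most $2$ and at least $-4I$, respectively. This gives (7) with $\mu_{k+1}=4\mu_k$.

*Case 2: Newton step.* Every eigenvalue $\alpha$ of $A$ satisfies $\alpha\ge-1$ and $\alpha/(1+\alpha^2)\ge-1/6-\eta$. This function increases on $[-1,0]$ and equals $-5/26$ at $-1/5$. Therefore $A\succeq-I/5$.

Let $s_*=-(I+A)(I+A^2)^{-1}p$. Since $\|Gw_J-p\|\le\eta(2+\eta)$, we have $\|s-s_*\|\le3\eta$ and $\|A(s-s_*)\|\le3\eta$. Thus $\|s\|,\|As\|\le3/2$. Diagonalizing $A$ shows that

$$p+As_*=(I-A)(I+A^2)^{-1}p=-(I-A)(I+A)^{-1}s_*,$$

$$q(s_*)=-\tfrac12s_*^\top\big(I+(I-A)^2(I+A)^{-1}\big)s_*\le-\tfrac12\|s_*\|^2 .$$

In particular, $\|p+As_*\|\le\min\{\sqrt2,\frac32\|s_*\|\}$, and so $q(s)\le q(s_*)+5\eta$. Using $\|s_*\|^2\ge\|s\|^2-9\eta$ and (8), we get

$$f(y_{k+1})-f(y_k)\le-\tfrac{15}{32}\|s\|^2+10\eta .$$

This is at most $1/1000$, and it is at most $-1/120$ when $\|s\|>1/4$.

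If $\|s\|>1/4$, the last two right-hand sides in (8) are again at most $2$ and at least $-4I$. If $\|s\|\le1/4$, they satisfy

$$\|p+As\|+\tfrac{\|s\|^2}{16}\le\tfrac32\big(\tfrac14+3\eta\big)+3\eta+\tfrac1{256}\le\tfrac12,\qquad A-\tfrac{\|s\|}8I\succeq-\big(\tfrac15+\tfrac1{32}\big)I\succeq-\tfrac14I .$$

So (7) is preserved in both situations.

In both cases, the first line of (8) and $\|s\|,\|As\|\le3/2$ give $|f(y_{k+1})-f(y_k)|\le3$. ∎

We now show that iterations are accurate under the conditions

$$\|\nabla f(y_0)\|^2\le\Lambda,\qquad\|\nabla^2f(y_0)\|\le\Lambda,\qquad\text{every $y$ with }|f(y)-f(y_0)|\le3K\text{ is regular}.\tag{9}$$

Let $\mathcal G_k$ be the event that iteration $k$ passes Step 1 and all earlier iterations were accurate. It is determined before the samples of iteration $k$ are drawn. On $\mathcal G_k$, Lemma 3.3 and induction show that $y_0,\dots,y_k$ are regular and satisfy (7). They also show that

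$$\|y_{j+1}-y_j\|\le\tfrac32\mu_j^{-1/2}\le\tfrac34\qquad(j<k).\tag{10}$$

**Lemma 3.4.** Suppose that (9) holds and $m\ge\ln(2n)$. The probability that $\mathcal G_k$ holds and iteration $k$ is inaccurate is at most $(J+3)e^{-m}$.

**Proof.** On $\mathcal G_k$, we have $(2\tau+\sqrt{\mu_k})/\mu_k\le\tau$. Applying Lemma 3.2 to real and imaginary parts, we obtain for each fixed $w\in\mathbb C^n$

$$\|(\hat A-A)w\|_2\le\kappa\|Gw\|,\qquad\kappa:=(2\rho\tau^2/B_H)^{1/2}=\sqrt{2/C_0}\,/J .$$

Let $t\ge1$, let $h$ be a fixed vector, and put $\bar w=(A+\iota tI)^{-1}h$. Then

$$(\hat A+\iota tI)^{-1}h-\bar w=-(\hat A+\iota tI)^{-1}(\hat A-A)\bar w .$$

Whatever its eigenvalues, the symmetric matrix $\hat A$ satisfies $\|(\hat A+\iota tI)^{-1}\|\le1/t$. Consequently,

$$\|(\hat A+\iota tI)^{-1}h-\bar w\|_2\le\kappa\|G\bar w\|/t .\tag{11}$$

*The curvature estimate.* Take $t=1$ and $h$ real in (11). Taking real parts and expectations gives $\|\mathbb EP-A(I+A^2)^{-1}\|\le\kappa$. The matrices averaged in $P$ have norm at most $1/2$. By (5), $\|P-\mathbb EP\|\le4/\sqrt{C_0}$ except with probability $e^{-m}$. The two errors sum to at most $\eta$ for large $C_0$.

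*The linear solve.* Define

$$\bar w_j=(A+\iota2^jI)^{-1}\big(u+\iota(2^j-1)w_{j-1}\big),\qquad e_j=G\bar w_j-u,\qquad\delta=23\kappa .$$

Apply (11) and Lemma 3.1 at each level $j$, conditionally on the past. Except with probability $(J+1)e^{-m}$,

$$\|w_j-\bar w_j\|\le\delta2^{-j}(\|u\|+\|e_j\|)\qquad(0\le j\le J).\tag{12}$$

We have $e_0=0$. For $j\ge1$, the identity $(A+\iota2^jI)G^{-1}u=u+\iota(2^j-1)G^{-1}u$ gives

$$e_j=\iota(2^j-1)(A+\iota2^jI)^{-1}\big[e_{j-1}+G(w_{j-1}-\bar w_{j-1})\big].$$

Since $\|(A+\iota2^jI)^{-1}\|\le2^{-j}$ and $\|(A+\iota2^jI)^{-1}G\|\le1$, it follows from (12) that

$$\|u\|+\|e_j\|\le(1+2\delta)(\|u\|+\|e_{j-1}\|).$$

By (9) and (10), $\|G\|\le1+(\Lambda+K)/4\le2^J$. A last use of (12) yields

$$\|Gw_J-u\|\le\|e_J\|+\delta(\|u\|+\|e_J\|)\le\big((1+2\delta)^{J+1}-1\big)\|u\| .$$

This is at most $\eta\|u\|$ for large $C_0$, because $\delta(J+1)\le46\sqrt{2/C_0}$.

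*The gradient estimate.* If $k$ is not low, then $\mu_k>\tau^2$. Each $z_k^l$ has conditional variance at most $\rho(\tau^4+\mu_k)/B_g\le2\mu_k/C_0$, and Lemma 3.1 gives the required bound.

At the first low iteration of a block, the conditional variance is at most $\rho(\tau^4+\tau^2)/(\tau B_g)\le2/C_0$. At a later low iteration, let $d=y_k-y_{k'}$. Fewer than $\tau$ iterations lie strictly between $k'$ and $k$, and none is low. So (10) gives $\|d\|\le\frac34+\frac32=\frac94$.

The gradients at $y_k$ and $y_{k'}$ have norm at most $\tau$, whence $\|\nabla^2f(y_{k'})d\|\le2\tau+\|d\|^2/2$. By (6) and Lemma 3.2,

$$\|\xi_i(y_k)-\xi_i(y_{k'})\|_2\le\sqrt\rho\,\big(2\tau+3\tau\|d\|+\|d\|^2\big)\le14\sqrt\rho\,\tau .$$

The corresponding increment of $z^l$ therefore has conditional variance at most $196/(C_0\tau)$.

The $m$ recursions are dependent, since together they determine the path. To handle this, start with $\zeta^l=0$ at the beginning of the block. Set $\zeta^l=z_j^l-\nabla f(y_j)$ at each low iteration $j$ for which $\mathcal G_j$ holds, and leave it unchanged otherwise.

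Given the past, the $m$ increments are independent and centered. Their variance bounds sum over the block to at most $\nu^2:=198/C_0$. An update with variance at most $v$ multiplies the conditional expectation of $\prod_l(1+\|\zeta^l\|^2/\nu^2)$ by at most $e^{mv/\nu^2}$. Dividing the product by these factors gives a supermartingale, so the product has expectation at most $e^m$ at iteration $k$. Lemma 3.1 bounds the error of the median by $23\nu\le\eta$, except with probability $e^{-m}$.

Adding the three failure probabilities completes the proof. ∎

We state the resulting guarantee in the original variables.

**Theorem 3.1.** Let $K\ge\max\{1,2\log_2\Lambda_a\}$ and $m\ge\ln(2n)$. Suppose that $\|\nabla f(x)\|^2\le\Lambda_a\epsilon_a^2$ and $\|\nabla^2f(x)\|\le\Lambda_a\gamma_a$. Suppose also that every point of the slab $\{|f-f(x)|\le3K\theta_a\}$ is $a$-regular.

Then, with probability at least $1-K(J+3)e^{-m}$, the point $y=\mathrm{Trial}(x,a,K,m)$ lies in this slab, and either $y$ is $(\epsilon_a,\gamma_a)$-stationary or

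$$f(y)\le f(x)-\frac{K\theta_a}{640},\qquad\|y-x\|\le Kr_a,\qquad\operatorname{Var}_i\big(f_i(y)-f_i(x)\big)^{1/2}\le6\sqrt{\rho_a}\,\tau_a^2K\theta_a .\tag{13}$$

**Proof.** After rescaling, the hypotheses give (9). By Lemma 3.4, all iterations are accurate with the stated probability. The iterates then stay in the slab. If the trial ends with $\mu_k=1$, then (7) gives stationarity.

Otherwise it performs $K$ iterations. Since $\mu_K\ge1$, at least $(K-\log_4\Lambda)/2$ of them increase $\mu_k$. By Lemma 3.3,

$$f(y_K)-f(y_0)\le-\frac{K-\log_4\Lambda}{240}+\frac K{1000}\le-\frac K{640}.$$

The distance bound follows from (10). Along the $k$th step, $\|\nabla f\|\le3\sqrt{\mu_k}$ by (8), applied to fractions of $s$. Integrating $\xi_i$ along the path and using Minkowski's inequality bounds the standard deviation by

$$\sum_{k<K}\sqrt\rho\,\big(\tau^2+3\sqrt{\mu_k}\big)\cdot\tfrac32\mu_k^{-1/2}\le6\sqrt\rho\,\tau^2K .\qquad∎$$

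When the constants are global and known, one trial solves the problem.

**Corollary 3.1.** Let Assumption 3.1 hold, and let the problem be $(M,\rho,\sigma)$-regular on $\mathbb R^n$. With suitable inputs, Algorithm 1 finds an $(\epsilon,\sqrt{M\epsilon})$-stationary point with probability at least $1-\beta$, using

$$\tilde O\big(\mathcal Q(\epsilon)+\rho+\sigma^2/\epsilon^2\big)$$

evaluations. Assumption 3.2 is not needed, and $\|\nabla f(x_0)\|$ and $\|\nabla^2f(x_0)\|$ enter only through logarithms.

**Proof.** Choose $M_a\in[M,4M)$, $\rho_a\in[\rho,4\rho)$ and $\epsilon_a\in(\epsilon/16,\epsilon/4]$, and take the least $\tau_a$ with $\sigma_a\ge\sigma$. Then $\gamma_a\le\sqrt{M\epsilon}$ and $\rho_a\tau_a^4=O(\rho+\sigma^2/\epsilon^2)$.

Take the least $\Lambda_a$ allowed by Theorem 3.1, let $K=1+\lceil640\Delta/\theta_a+2\log_2\Lambda_a\rceil$, and let $m=\lceil\ln(2nK(J+3)/\beta)\rceil$. The decrease in (13) would exceed $\Delta$, so the output is stationary. The count follows from (3). ∎

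## 4 Global convergence rate and complexity analysis

### 4.1 Evaluation complexity

The tests in Algorithm 2 must remain valid when the setting is wrong. This follows from an empirical Bernstein bound of the type studied in [13], which is proved in the appendix.

**Lemma 4.1.** Let $Z_1,\dots,Z_{2mb}$ be independent copies of a random vector $Z_0$ with $\|Z_0-\mathbb EZ_0\|\le U$. With probability at least $1-4e^{-m}$,

$$\|\bar Z-\mathbb EZ_0\|\le\operatorname{rad}(Z,U)\le\frac{2\|Z_0-\mathbb EZ_0\|_2}{\sqrt b}+\frac{6U}b .$$

**Definition 4.1.** A setting $a$ is *admissible at level $v$* if the following conditions hold.

1. On $\{f=v\}$, we have $\|\nabla f\|^2\le\Lambda_a\epsilon_a^2$ and $\|\nabla^2f\|\le\Lambda_a\gamma_a$.
2. Every point of the slab $\{|f-v|\le3K_a\theta_a\}$ is $a$-regular.
3. Either $\epsilon_a\le\epsilon$ and $\gamma_a\le\gamma$, or this slab contains no $(\epsilon_a,\gamma_a)$-stationary point.

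The first condition affects only logarithms. For fixed constants, with $\gamma=\epsilon^{1/2}$ and $\epsilon_a$ of order $\epsilon$, the slab has width $O(\epsilon^{1/2})$. The third condition permits coarse tolerances at levels that are far from stationary.

We can now state the main result.

**Theorem 4.1.** Let Assumptions 3.1 and 3.2 hold. With probability at least $1-\beta$, Algorithm 2 has all of the following properties.

(a) No accepted step increases $f$.

(b) If the algorithm stops, its output is $(2\epsilon,2\gamma)$-stationary.

(c) Let $f(x_0)=v_0\ge v_1\ge\dots\ge v_q=f_{\rm low}$ be any partition. Let $a_j=(\epsilon_j,M_j,\rho_j,\tau_j,\Lambda_j)$ be admissible at every level in $[v_j,v_{j-1}]$, and write $\sigma_j=\sigma_{a_j}$. Then the algorithm stops, and its number of evaluations is

$$\tilde O\left(\sum_{j=1}^q\left[(v_{j-1}-v_j)\frac{M_j^{1/2}\rho_j^{1/4}\sigma_j^{3/2}}{\epsilon_j^3}+\frac{\sigma_j^2}{\epsilon_j^2}+\frac{U_g}{\epsilon_j}+\frac{U_H^2}{\gamma^2}\right]\right).\tag{14}$$

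Explicitly, it is $O(T\ln(2nT/\beta))$, where

$$T=\sum_{j=1}^q|a_j|^6W_{a_j}n_j,\qquad n_j=1+\Big\lfloor\frac{640(v_{j-1}-v_j)}{K_{a_j}\theta_{a_j}}\Big\rfloor .$$

**Proof.** The sum of $W_a$ over all trials made up to time $t$ is

$$\sum_aW_a\Big\lfloor\frac t{|a|^6W_a}\Big\rfloor=O(t).\tag{15}$$

Since $K_a\ge\tau_a$ and $b_a\le W_a$, (3) shows that a trial and its tests cost $O(m_tW_a)$. The total cost up to time $t$ is therefore $O(tm_t)$.

Consider one trial. Given $x$ and $y$, Assumption 3.2 shows that $f_i(y)-f_i(x)$ is within $U_g\|y-x\|$ of its mean. We apply Lemma 4.1 to these differences and to the gradients at $y$, and we apply (5) to the Hessians at $y$. If $a$ is admissible at $f(x)$, we also apply Theorem 3.1.

The conditional probability that any of these conclusions fails is at most $13W_ae^{-m_t}$. By (15), the total failure probability is $O(\sum_tte^{-m_t})$, which is at most $\beta$ for large $C_0$. We work on the complementary event, which does not depend on any partition. Properties (a) and (b) follow directly from the two tests.

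Suppose now that a trial uses a setting admissible at $f(x)$. There are two cases.

*Case 1: $y$ is $(\epsilon_a,\gamma_a)$-stationary.* Since $y$ lies in the slab, we have $\epsilon_a\le\epsilon$ and $\gamma_a\le\gamma$. Also $\|\xi_i(y)\|_2\le2\sigma_a$. The first quantity in the stopping test is at most

$$\epsilon_a+8\sigma_a/\sqrt{b_a}+12U_g/b_a\le2\epsilon .$$

The second is at least $-\gamma_a-6U_H/\sqrt{b_a}\ge-2\gamma$. So the algorithm stops.

*Case 2: (13) holds.* Then

$$\bar Z+\operatorname{rad}(Z,U_g\|y-x\|)\le K_a\theta_a\Big(-\frac1{640}+\frac{24\sqrt{\rho_a}\,\tau_a^2}{\sqrt{b_a}}+\frac{12U_g}{\epsilon_ab_a}\Big)\le0 .$$

Unless the algorithm stops, it accepts $y$, and $f$ decreases by at least $K_a\theta_a/640$.

Let $T_j$ be the $j$th partial sum of $T$. We claim that by time $T_j$ the algorithm has stopped or $f(x)<v_j$. By induction, we may assume that $f(x)\le v_{j-1}$ at time $T_{j-1}$. The interval $(T_{j-1},T_j]$ contains $n_j$ trials of $a_j$. As long as $f(x)\ge v_j$, each of them stops the algorithm or gains at least $K_{a_j}\theta_{a_j}/640$. By (a), no other trial undoes this gain. The $n_j$ gains together exceed $v_{j-1}-v_j$, which proves the claim.

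Since $f(x)<f_{\rm low}$ is impossible, the algorithm stops by time $T$. Finally, (14) follows from

$$W_a=\tilde O(b_a),\qquad\rho_a\tau_a^4=\frac{\sigma_a^2}{\epsilon_a^2},\qquad\frac{\rho_a\tau_a^3}{\theta_a}=\frac{M_a^{1/2}\rho_a^{1/4}\sigma_a^{3/2}}{\epsilon_a^3}.\qquad∎$$

The leading part of (14) is a Riemann sum over objective values. A short range with high noise or poor smoothness is charged in proportion to its length, and does not set the cost of the rest of the run. The next corollary gives two uses of the same bound.

**Corollary 4.1.** Let Assumptions 3.1 and 3.2 hold. Suppose that the problem is $(M,\rho,\sigma)$-regular on $\mathbb R^n$ and that $\|\nabla^2f\|\le L$. With probability at least $1-\beta$, the following statements hold.

(i) With $\bar\epsilon=\min\{\epsilon,\gamma^2/M\}$, Algorithm 2 returns a $(2\epsilon,2\gamma)$-stationary point after

$$\tilde O\Big(\mathcal Q(\bar\epsilon)+\rho+\frac{\sigma^2}{\bar\epsilon^2}+\frac{U_g}{\bar\epsilon}+\frac{U_H^2}{\gamma^2}\Big)$$

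evaluations. The constant $L$ enters only through logarithms.

(ii) Suppose in addition that $f-f_{\rm low}\le D\|\nabla f\|$ on $\{f\le f(x_0)+\Delta\}$. For fixed constants and $\gamma=\epsilon^{1/2}$, the same run takes $\tilde O(\epsilon^{-2})$ evaluations as $\epsilon\to0$.

**Proof.** For (i), use a single interval and the setting of Corollary 3.1 at tolerance $\bar\epsilon$. On the initial sublevel set we have $\|\nabla f\|^2\le2L\Delta$, which provides a suitable $\Lambda_a$.

For (ii), let $\delta_j=2^{-j}\Delta$. Use the levels $v_j=f_{\rm low}+\delta_j$ while $\delta_j\ge\epsilon$, followed by $f_{\rm low}$. The last interval has length at most $2\epsilon$, so with the setting from (i) it contributes $\tilde O(\epsilon^{-2})$.

For each other interval, take the largest $\epsilon_j<\delta_j/(2D)$. Choose $\rho_j,\tau_j,\Lambda_j$ as before for this tolerance. Then take the least $M_j\ge M$ with $3K_{a_j}\theta_{a_j}\le\delta_j/2$. We have $\|\nabla f\|>\epsilon_j$ on the relevant slabs, so the setting is admissible.

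If $M_j<4M$, the first term in (14) is $O(\delta_j\epsilon_j^{-3})=O(\epsilon^{-2})$. Otherwise, minimality gives $K_{a_j}\theta_{a_j}>\delta_j/12$, so $n_j=O(1)$. In both cases $b_{a_j}=O(\epsilon^{-2})$. There are $O(\log(1/\epsilon))$ intervals, and the claim follows. ∎

### 4.2 A matching lower bound

The following theorem, proved in the appendix, shows that knowing the constants cannot improve the leading term by more than logarithms. The algorithm may choose indices and points adaptively, and may revisit components.

**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. Let $\Delta,M,\epsilon>0$, $\rho\ge1$ and $\sigma\ge0$ satisfy $c\,\mathcal Q(\epsilon)\ge\rho+\sigma^2/\epsilon^2$.

Then there are $n$ and $N$ such that, for every randomized algorithm making at most $c\,\mathcal Q(\epsilon)$ evaluations, some problem (1) has these properties:

- it is $(M,\rho,\sigma)$-regular on $\mathbb R^n$, and $f(0)-\inf f\le\Delta$;
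- the output of the algorithm satisfies $\|\nabla f\|>\epsilon$ with probability at least $1/2$.

The problem has a bounded Hessian and satisfies Assumption 3.2, with constants independent of $\Delta$.

Thus Corollary 3.1 is tight up to logarithms throughout this range. Corollary 4.1(i), with $\gamma=\sqrt{M\epsilon}$, is also tight up to logarithms once $\Delta$ is large enough to absorb its additive terms.

### 4.3 Comparison with other sample complexities

Take $\gamma=\epsilon^{1/2}$ and fix the other constants. The terms involving $U_g$ and $U_H$ are then $O(\epsilon^{-1})$.

When the derivative bounds of [5] hold on all of $\mathbb R^n$, Corollary 4.1 replaces the total of order $\epsilon^{-9/2}$ by $\tilde O(\epsilon^{-3})$. It also removes the need to compute sample sizes from the Lipschitz constant of the Hessian.

The exponent $3$ agrees with the tuned methods of [1, 8, 9]. Their leading terms involve a gradient Lipschitz constant or a separate Hessian variance, neither of which appears in (2). For $\gamma\ll\epsilon^{1/2}$, the tuned bound $\tilde O(\epsilon^{-3}+\gamma^{-3})$ of [8] is better than ours.

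If $\sigma=O(\epsilon^\alpha)$ with $0\le\alpha\le1$, the unchanged algorithm needs $\tilde O(\epsilon^{-3+3\alpha/2})$ evaluations. At $\alpha=1$, which includes strong growth, this is the optimal rate for exact derivatives [7]. It is below the rates of [18], whose second-order analysis does not assume smooth components. It is also below the order $\epsilon^{-7/4}$ required by deterministic first-order methods with exact gradients [24].

## 5 Conclusion

A subsampled decrease test suffices to obtain second-order guarantees at the optimal leading cost, without knowledge of smoothness or variance. The resulting method descends on the true objective, certifies its output, and follows changes in the constants along the run.

The result is theoretical. The constants and logarithmic factors are large, and we report no experiments. The lower bound concerns global constants, and we have not shown that the sum (14) is optimal for every partition. It also uses the mean-square smoothness of Definition 3.1, so the best dependence on $\rho$ when each component Hessian is $M$-Lipschitz is not determined here.

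## Appendix A Supplementary proofs

### A.1 Proof of Lemma 4.1

Let $s=\|Z_0-\mathbb EZ_0\|_2$. By (4), except with probability $2e^{-m}$,

$$\|\bar Z-\mathbb EZ_0\|\le s/\sqrt b+U/(3b).$$

The variable $\|Z_2-Z_1\|^2$ lies in $[0,4U^2]$. It has mean $2s^2$ and variance at most $8U^2s^2$. By (4) again, except with probability $2e^{-m}$,

$$|\hat s^2-2s^2|\le\frac{4Us}{\sqrt b}+\frac{8U^2}{3b}\le s^2+\frac{7U^2}b .$$

Hence $s\le\hat s+U\sqrt{7/b}$ and $\hat s\le\sqrt3\,s+U\sqrt{7/b}$. Both claims follow, since $\sqrt7+1/3<3$. ∎

### A.2 Proof of Theorem 4.2

We use the chain and random rotation of [7], with noise confined to the current link as in [2]. Here the noise must also vanish wherever the gradient can be small.

**The chain.** For $y\in\mathbb R^T$, with the convention $y_0=1$, let

$$F=\sum_{j=1}^Th_j,\qquad h_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j).$$

Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, while $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. The following facts are proved in [7, Lemmas 1–3].

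- The functions $\Psi$ and $\Phi$ are bounded, as is each of their derivatives. The second and third derivatives of $F$ are bounded by absolute constants.
- We have $F(0)-\inf F\le12T$ and $\|\nabla F\|\le23\sqrt T$.
- If $|y_T|<1$, then some $j$ satisfies $|y_j|<1$ and $|\partial_jF(y)|>1$.

Fix a smooth function $\omega:\mathbb R\to[0,1]$ that is zero on $[-1/4,1/4]$ and one outside $(-1/3,1/3)$. Set

$$S_j(y)=\sum_{k\ge j}\omega(y_k)^2,\qquad\Theta_j=1-\omega(S_j).$$

We have $\|\nabla S_j\|^2=O(S_j)$, and the higher derivatives of $S_j$ are diagonal and bounded. Also $\Theta_j=0$ where $S_j\ge1/3$. Thus the derivatives of $h_j\Theta_j$ up to order three are bounded by absolute constants.

The support of $h_j\Theta_j$ lies in the set where $|y_{j-1}|\ge1/2$ and $|y_k|\le1/3$ for all $k\ge j$. These closed sets are pairwise disjoint, and all lie in $\{|y_T|\le1/3\}$.

Draw $o_1,\dots,o_T$ independently and uniformly from $\{1,\dots,N\}$, and define

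$$F_i=\sum_{j=1}^Th_j\big(1-\Theta_j+N\mathbf 1_{\{i=o_j\}}\Theta_j\big).\tag{16}$$

The average of the $F_i$ is $F$. By disjointness, each derivative of $F_i-F$ up to order three has mean-square norm $O(N-1)$ and norm $O(N)$. These derivatives vanish where $|y_T|\ge1$.

**Rotation and scaling.** Let $V$ be an independent, uniformly distributed $n\times T$ matrix with orthonormal columns $v_1,\dots,v_T$. Put

$$R=230\sqrt T,\qquad\alpha(x)=(1+\|x\|^2/R^2)^{1/2},\qquad\pi(x)=x/\alpha(x),\qquad y=V^\top\pi(x).$$

Define $\hat F_i(x)=F_i(y)+\|x\|^2/10$, with average $\hat F$. The $k$th derivative of $\pi$ is $O(R^{1-k})$ for $1\le k\le3$, and $\|\nabla F\|\le R/10$. So the bounds on the gap, on the second and third derivatives, and on the noise carry over to $\hat F$ and $\hat F_i-\hat F$. Moreover,

$$\nabla\hat F(x)=\alpha^{-1}\big(I-\pi\pi^\top/R^2\big)V\nabla F(y)+x/5 .$$

If $\|x\|\ge R/2$, this vector has norm at least $23\sqrt T(1-2/\sqrt5)>1/2$. If $\|x\|<R/2$ and $|y_T|<1$, the index $j$ from the third fact gives

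$$|v_j^\top\nabla\hat F(x)|\ge\frac2{\sqrt5}\Big(1-\frac1{20}\Big)-\frac{\sqrt5}{10}>\frac12 .$$

Hence $\|\nabla\hat F\|>1/2$ whenever $|y_T|<1$.

Let $b=\rho+\sigma^2/\epsilon^2$. For a large absolute constant $C_1$, set

$$N=1+\Big\lfloor\frac b{C_1}\Big\rfloor,\qquad\ell=C_1\Big(\frac\epsilon M\Big)^{1/2}\Big(\frac b\rho\Big)^{1/4},\qquad T=\Big\lfloor\frac\Delta{24\epsilon\ell}\Big\rfloor,\qquad f_i(x)=2\epsilon\ell\,\hat F_i(x/\ell).$$

Then $f(0)-\inf f\le\Delta$. For large $C_1$, the third derivative of $f$, which is $O(\epsilon/\ell^2)$, has norm at most $M$. The third derivative of $f_i-f$ has root-mean-square norm $O(\epsilon\sqrt b/\ell^2)$, which is at most $\sqrt\rho\,M$.

Where the gradient noise is nonzero, we have $\|\nabla f\|>\epsilon$. The variance there is $O(\epsilon^2(N-1))$, which is at most $b\epsilon^2\le\sigma^2+\rho\|\nabla f\|^2$. The problem is therefore $(M,\rho,\sigma)$-regular.

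It has $\|\nabla^2f\|=O(\epsilon/\ell)$ and satisfies Assumption 3.2 with $U_g=O(b\epsilon)$ and $U_H=O(b\epsilon/\ell)$. Since $\Delta/(\epsilon\ell)=\mathcal Q(\epsilon)/(C_1b)$, a small enough $c$ ensures that $T\ge1$ and $NT/16\ge c\,\mathcal Q(\epsilon)$.

**The number of evaluations.** We work with the functions $\hat F_i$. Fix the random seed of an algorithm that makes at most $Q\le NT/16$ evaluations, and run it against the following simulated oracle.

The oracle keeps a counter $j$, initially equal to $1$. On a query $(i,x)$, it increments $j$ if $j\le T$ and $i=o_j$. Using the updated counter, it then answers as though (16) contained only the terms with index below $j$, and as though $y_j,\dots,y_T$ were zero.

Suppose that a query is made with counter $j$ and that $|y_k|<1/4$ for all $k\ge j$. Near that point, the terms of (16) with index above $j$ vanish. The $j$th term equals $N\mathbf 1_{\{i=o_j\}}h_j$, and the earlier terms do not depend on $y_j,\dots,y_T$. So the simulated answer is the true one.

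Regard the output as one further query point $x_{Q+1}$. On the event that $x_t$ is chosen with counter at most $k$, both this event and $x_t$ are determined by $(o_j)_j$ and $v_1,\dots,v_{k-1}$. Given these, $v_k$ is uniform on the unit sphere of a subspace of dimension greater than $n-T$. Since $\|\pi\|\le R$, Chebyshev's inequality bounds the probability of this event together with $|v_k^\top\pi(x_t)|\ge1/4$ by $16R^2/(n-T)$. For large $n$, the union of these events over $t$ and $k$ has probability at most $1/6$.

Call stage $j$ *short* if the counter reaches $j$ and leaves it within $N/4$ queries. Given $V$ and $o_1,\dots,o_{j-1}$, the list of indices that the algorithm would try while it keeps missing $o_j$ does not depend on $o_j$. So each stage is short with probability at most $1/4$.

Completing all $T$ stages within $NT/16$ queries requires at least $3T/4$ short stages. By Markov's inequality, this has probability at most $1/3$.

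Thus, with probability at least $1/2$, the simulation is exact, the final counter is at most $T$, and the output has $|y_T|<1/4$. After rescaling, the output satisfies $\|\nabla f\|>\epsilon$. Averaging over the seed, and then fixing a suitable $V$ and $(o_j)_j$, gives the required problem. ∎
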